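# FedLAGC Revisited: A Short Convergence Proof under Unbiased Aggregation via a Single Averaging Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodel extraction lets clients with unequal resources train one shared model. Hu et al. (2026) state that their method FedLAGC reaches a neighborhood of a stationary point at rate $\mathcal O(1/\sqrt{\tilde T})$, where $\tilde T$ counts the last three quarters of the rounds. We give a short proof of this estimate by writing a whole communication round as one step along a coordinate-wise weighted average. We assume smooth losses, bounded model reduction noise, unbiased stochastic gradients with bounded second moment, and unbiased aggregation, which is automatic for IID data. The bound is explicit and does not need the last of the three published error terms. Its leading constant contains the loss gap at the start of those $\tilde T$ rounds, and an example shows that the initial gap cannot replace it. The original assumptions are in an appendix that was not available to us, so ours are modeled on the closest earlier analyses. We also cover two alternative sets of assumptions.

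## Introduction

Federated learning (FL) trains a model on data that stay with the clients (McMahan et al. 2017). When some clients cannot hold the whole model, the server can send each one a submodel and average every parameter over the clients that trained it (Diao, Ding, and Tarokh 2021). FedLAGC (Hu et al. 2026) chooses these submodels layer by layer, rescales local gradients with a straight-through estimator (STE), and applies a gradient correction during the first quarter of training.

An analysis of this method has to account for pruning, local drift, sampling noise, unequal coverage of the parameters and the STE factor. Existing proofs for submodel training typically group the parameters by coverage and estimate the sources of error in separate lemmas.

For FedLAGC, this separation is unnecessary. The masks, local steps, STE factors and aggregation weights together form one linear operator. In each trained coordinate, it averages its inputs after multiplying them by numbers in $[1,3/2]$. The lower endpoint gives descent, and the upper endpoint controls the errors through Jensen's inequality.

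This paper provides three things.

- We prove the estimate of Hu et al. (2026, Theorem 1) in three short steps, with no auxiliary lemma. The assumptions are smoothness, bounded reduction noise, unbiased gradients with bounded second moment, and unbiased aggregation. The proof uses no grouping of parameters, variance calculation, independence between clients or cap on the learning rate.
- We extend the proof, by changing one estimate each time, to unbounded gradients at small learning rates and to non-IID data under conditions on the STE gradient.
- We show that some condition on the data is required. Under the first three assumptions, and with bounded expected loss at both ends of the analyzed rounds, we give a necessary and sufficient one.

**Scope.** Hu et al. defer their assumptions, the definition of their constants $\delta_i$ and their proof to an appendix that we could not consult. We therefore cannot confirm that our assumptions coincide with theirs. Our comparison of simplicity is with the analyses discussed next.

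## Related Work

### Convergence with Homogeneous Models

Summing a one-step smoothness inequality is the standard route to non-convex SGD rates (Ghadimi and Lan 2013; Bottou, Curtis, and Nocedal 2018). Yu, Yang, and Zhu (2019) control local drift by a second-moment bound, and Ajalloeian and Stich (2020) absorb a gradient bias into the descent term. We use all three devices. Unequal client weights can change the objective being optimized (Wang et al. 2020), and Liu (2026) isolates a related bias caused by client-dependent preconditioners. Our heterogeneity term measures an effect of this kind.

### Convergence with Submodel Extraction

The closest earlier result is that of Zhou et al. (2023). They treat arbitrary masks without an STE factor and obtain a neighborhood proportional to $\delta^2\|\theta^t\|^2$. Their proof divides the parameters into regions, establishes three lemmas on model distance, gradient discrepancy and noise, and caps the learning rate. Our assumptions are adapted from theirs.

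Wu et al. (2024) introduce the STE factor used by FedLAGC. Their much longer analysis covers client sampling without bounded gradients, and it places smoothness and reduction assumptions on the STE gradient itself. Ma et al. (2026) regroup the clients by submodel and use four lemmas. Mohtashami, Jaggi, and Stich (2022) view masked training as SGD evaluated at perturbed parameters. Fenoglio et al. (2026) are close to us in spirit: they analyze module-wise aggregation through a second-moment bound and an alignment error.

The inequalities we use are all classical. Our contribution is to arrange them around one operator, so that the main proof needs nothing about the STE factor except its range.

## Revisiting FedLAGC

### Overview

The objective $F:\mathbb R^d\to\mathbb R$ is a convex combination of local losses $F^1,\dots,F^N$. For $i=1,\dots,p$, there are $N_i$ clients with resource level $level_i\in(0,1]$, and $\sum_iN_i=N$. Training starts from a fixed $\theta^0$ and lasts $T\ge2$ rounds, each with $E$ local steps at learning rate $\eta$. As in Zhou et al. (2023), a local epoch is modeled as one stochastic gradient step. We write

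$$\gamma=\eta E,\qquad t_0=\lceil T/4\rceil,\qquad \tilde T=T-t_0 .$$

Sums over $n$ run over the clients participating in the current round, who may be all $N$ clients.

### Layer-adaptive Submodel Extraction

In round $t$, client $n$ receives a mask $M^{n,t}\in\{0,1\}^d$ and a threshold $\tau^{n,t}_j\ge0$ for each coordinate $j$. FedLAGC keeps the parameters of largest magnitude in each layer and uses the cutoff as that layer's threshold. Our proof only needs the participants, masks and thresholds to be chosen before the round's minibatches are drawn.

### Gradient Correction and Aggregation

Client $n$ starts from $\theta^{n,t,0}=\theta^t\odot M^{n,t}$. For $e=0,\dots,E-1$, it computes a stochastic gradient $g^{n,t,e}$ at $\theta^{n,t,e}$ and sets

$$\theta^{n,t,e+1}=\theta^{n,t,e}-\eta\,M^{n,t}\odot\big(a^{n,t,e}\odot g^{n,t,e}-h(t)\lambda^{n,t}\big).\tag{1}$$

The STE factor is

$$a^{n,t,e}_j=1+\frac{2|\theta^{n,t,e}_j|\,\tau^{n,t}_j}{\big(|\theta^{n,t,e}_j|+\tau^{n,t}_j\big)^2}\in\Big[1,\frac32\Big],\tag{2}$$

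where $0/0$ is read as $0$. The range follows from $4xy\le(x+y)^2$.

The correction vector starts at zero, and participants update it by $\lambda^{n,t+1}=\lambda^{n,t}+\beta(\theta^{n,t,E}-\theta^{n,t,0})$ with $\beta>0$. The schedule is $h(t)=1$ for $t<\lfloor T/4\rfloor$ and $h(t)=0$ afterwards. In particular, the correction is inactive for $t\ge t_0$.

Let $\mathcal I^t$ be the set of coordinates kept by at least one participant. For $j\in\mathcal I^t$, the server sets

$$\theta^{t+1}_j=\sum_n w^{n,t}_j\,\theta^{n,t,E}_j,\qquad w^{n,t}_j=\frac{M^{n,t}_j}{\sum_m M^{m,t}_j}.\tag{3}$$

For $j\notin\mathcal I^t$, the parameter is unchanged and we put $w^{n,t}_j=0$.

## Convergence Analysis

For a family of vectors $z^{n,e}\in\mathbb R^d$, define the **averaging operator** of round $t$ by

$$\mathcal A_t[z^{n,e}]=\frac1E\sum_{e=0}^{E-1}\sum_n w^{n,t}\odot a^{n,t,e}\odot z^{n,e}.$$

The indices $n,e$ inside the brackets are summed over. Data heterogeneity enters only through the vector

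$$b^t=\mathcal A_t\big[\nabla F^n(\theta^t)-\nabla F(\theta^t)\big].$$

**Assumption 1 (Smoothness).** Each $\nabla F^n$ is $L$-Lipschitz, and $F\ge F_*>-\infty$.

**Assumption 2 (Model reduction noise).** Every participant $n$ of level $level_i$ satisfies
$$\|\theta^t-\theta^t\odot M^{n,t}\|^2\le(1-level_i)\,\delta_i^2\,\|\theta^t\|^2 .$$

**Assumption 3 (Stochastic gradients).** Conditionally on the history before local step $e$ of round $t$, the vector $g^{n,t,e}$ has mean $\nabla F^n(\theta^{n,t,e})$, and $\|M^{n,t}\odot g^{n,t,e}\|^2$ has mean at most $G^2$.

**Assumption 4 (Unbiased aggregation).** $\mathbb E[b^t\mid\theta^t]=0$ for $t\ge t_0$.

For IID data, $F^n=F$ and hence $b^t=0$. For non-IID data, Assumption 4 asks that the clients covering a coordinate be jointly unbiased. This is the idea of the non-IID condition of Zhou et al. (2023), with the STE weights included.

Put $\Delta=\mathbb EF(\theta^{t_0})-F_*$ and

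$$U_t=\mathbb E\sum_{j\in\mathcal I^t}\big(\nabla F(\theta^t)\big)_j^2,\qquad R_t=\sum_{i=1}^pN_i(1-level_i)\,\delta_i^2\,\mathbb E\|\theta^t\|^2,\qquad H_t=-\mathbb E\langle\nabla F(\theta^t),b^t\rangle .$$

A bar denotes the average over $t=t_0,\dots,T-1$. In this notation, Theorem 1 of Hu et al. (2026) asserts that

$$\bar U\le\mathcal O\big(1/\sqrt{\tilde T}\big)+\mathcal O(1)\,\bar R+\mathcal O\big(1/\sqrt{\tilde T}\big)\,\bar R.\tag{4}$$

We take expectations over both $\mathcal I^t$ and $\theta^t$, since they are random. We read their condition $\eta=\mathcal O(1/(E\sqrt{\tilde T}))$ as fixing the order of $\eta$, since an upper bound alone would allow no movement. We let the first constant depend on $\Delta$, for the reason shown in Example 2.

**Theorem 1.** *Under Assumptions 1–3, for every $\eta>0$,*

$$\bar U\le\frac{2\Delta}{\gamma\tilde T}+\frac94NG^2\Big(L\gamma+\frac94L^2\gamma^2\Big)+\bar Q,\qquad\text{where } Q_t=\frac94L^2R_t+2H_t.\tag{5}$$

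*If Assumption 4 also holds and $\eta=c/(E\sqrt{\tilde T})$ with $c>0$, then*

$$\bar U\le\frac{2\Delta/c+\frac94cLNG^2}{\sqrt{\tilde T}}+\frac{81c^2L^2NG^2}{16\,\tilde T}+\frac{9L^2}{4\tilde T}\sum_{t=t_0}^{T-1}\sum_{i=1}^pN_i(1-level_i)\,\delta_i^2\,\mathbb E\|\theta^t\|^2 .\tag{6}$$

*In particular, (4) holds even without its last term.*

The complete proof is the first part of the Appendix. It rests on the identity $\theta^{t+1}=\theta^t-\gamma\,\mathcal A_t[g^{n,t,e}]$ for $t\ge t_0$.

## Impact of the Assumptions

Theorem 1 does not depend on this section. Here we vary the assumptions and show which restrictions are unavoidable. The propositions are proved in the Appendix.

### Impact of the Gradient Bound

**Proposition 1.** *Suppose Assumptions 1–3 hold with $G^2$ in Assumption 3 replaced by $G^2+B^2\|M^{n,t}\odot\nabla F(\theta^{n,t,e})\|^2$, where $B\ge1$. If $\gamma\le1/(24NB^2L)$, then*

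$$\bar U\le\frac{4\Delta}{\gamma\tilde T}+12NG^2L\gamma+2\bar Q+L^2\bar R .$$

This covers gradient variance at most $\sigma^2$ together with dissimilarity $\|\nabla F^n-\nabla F\|\le\zeta$: take $G^2=\sigma^2+2\zeta^2$ and $B^2=2$. With Assumption 4, it gives (4) whenever $c/\sqrt{\tilde T}$ meets the cap.

### Impact of Data Heterogeneity

Assumption 4 can be exchanged for conditions on the STE gradient. Let
$$\varphi^{n,t}(x)=M^{n,t}\odot a^{n,t}(x)\odot\nabla F^n(x\odot M^{n,t}),$$
where $a^{n,t}(x)$ is the factor (2) evaluated at $x$. Conditions (i) and (ii) below are fixed-mask versions of Assumptions 5.1 and 5.3 of Wu et al. (2024).

**Proposition 2.** *Suppose that, for all $t\ge t_0$ and all participants $n$:*

*(i) $\varphi^{n,t}$ is $L$-Lipschitz;*

*(ii) $\|\varphi^{n,t}(\theta^t)-M^{n,t}\odot\nabla F^n(\theta^t)\|^2\le(1-level_i)\delta_i^2\|\theta^t\|^2$ when $n$ has level $level_i$;*

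*(iii) $\sum_nw^{n,t}\odot\nabla F^n(\theta^t)$ agrees with $\nabla F(\theta^t)$ on $\mathcal I^t$.*

*Then (5) and Proposition 1 hold, under their respective hypotheses, with $Q_t$ replaced by $2R_t$.*

Thus (4) follows in this setting too. Some condition on the data is needed, and (iii) alone is not enough.

**Example 1.** Take one prunable layer with two parameters, $E=1$, exact gradients and $\theta^0=(1,0)$. Two equally weighted clients, of levels $1$ and $1/2$, always participate. Their losses are
$$F^1(\theta)=-3\sin(\theta_1-1),\qquad F^2(\theta)=2\sin(\theta_1-1).$$
Let each threshold be the smallest retained magnitude, which is $0$ for the first client and $1$ for the second. Their STE factors on the first coordinate are $1$ and $3/2$, so their scaled gradients are $-3$ and $3$.

By induction, their updates are opposite, their correction vectors are opposite, and $\theta^t=(1,0)$ for all $t$. Assumptions 1–3 and (iii) hold with $\delta_i=0$ and $\Delta=1/2$. Yet $\bar U=1/4$ for every $T$, so (4) fails.

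More generally, (5) has a converse.

**Proposition 3.** *Suppose Assumptions 1–3 hold with constants independent of $T$, and $\eta=c/(E\sqrt{\tilde T})$. Suppose also that $\mathbb EF(\theta^{t_0})$ and $\mathbb EF(\theta^T)$ are bounded uniformly in $T$. Then (4) holds if and only if $\bar H\le\mathcal O(1/\sqrt{\tilde T}+\bar R)$.*

In this setting, (5) therefore yields (4) in every case where (4) is true.

### Impact of the Correction Phase

Under Assumptions 1–4, the gap $\Delta$ cannot be replaced by $F(\theta^0)-F_*$.

**Example 2.** Take one client of level $1$, $d=E=1$, exact gradients, $\gamma=c/\sqrt{\tilde T}$, $\theta^0=1$ and
$$F(\theta)=\tfrac\beta3\sqrt{1+(\theta-2)^2}.$$
Assumptions 1–4 hold and $R_t=0$. Put $x_t=\theta^t-1$ and $t_1=\lfloor T/4\rfloor$, with $T\ge4$. Then $\lambda^t=\beta x_t$, so for $t<t_1$,
$$x_{t+1}=x_t+\gamma\big(\beta x_t-a^tF'(\theta^t)\big),\qquad a^t\in[1,3/2].$$
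We have $x_1\ge\gamma\beta/5$, and $a^tF'(\theta^t)\le\beta x_t/2$ whenever $x_t\ge0$. Hence
$$x_{t_1}\ge\tfrac{\gamma\beta}5\big(1+\tfrac{\gamma\beta}2\big)^{t_1-1}=\exp\big(\Omega(\sqrt T)\big).$$
Each later round moves the parameter by at most $\gamma\beta/2$, for a total of $\mathcal O(\sqrt T)$. Thus $\min_{t_0\le t<T}\theta^t\to\infty$ and $\bar U\to\beta^2/9>0$ as $T\to\infty$.

If $F$ is bounded above, then $\Delta\le\sup F-F_*$ and this issue does not arise.

## Conclusion

Once its correction is switched off, a round of FedLAGC is a single step along a weighted average of stochastic gradients. Two elementary bounds on that average give the published estimate under Assumptions 1–4, with explicit constants. Like the published statement, the result concerns only the rounds after the correction phase. It does not show that the correction speeds up training, and Example 2 shows that such a guarantee would need further hypotheses.

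## Appendix

We use the standard consequence of Assumption 1, obtained by integrating $\nabla F$ along a segment:

$$|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le\tfrac L2\|y-x\|^2 .\tag{7}$$

All expectations below are finite. Indeed, the gradients grow at most linearly, $F$ grows at most quadratically, and the iterates are square-integrable by induction under either moment condition.

### Proof of Theorem 1

Fix $t\ge t_0$ and drop the round index from the iterates and the operator. Write $u=\nabla F(\theta)$, $\|u\|_{\mathcal I}^2=\sum_{j\in\mathcal I}u_j^2$ and $f_t=\mathbb EF(\theta^t)$. By Assumption 3,
$$V:=\frac1E\,\mathbb E\sum_{n,e}\|M^n\odot g^{n,e}\|^2\le NG^2 .$$

**Step 1: A round is one averaged step.** Since $h(t)=0$, (1) and (3) give $\theta^{t+1}=\theta-\gamma\mathcal A[g^{n,e}]$. The weights $w^n_j/E$ are at most $M^n_j/E$. They sum to one over $(n,e)$ if $j\in\mathcal I$, and they vanish otherwise. Hence (2) and Jensen's inequality in each coordinate give

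$$\langle u,\mathcal A[u]\rangle\ge\|u\|_{\mathcal I}^2,\qquad\|\mathcal A[z^{n,e}]\|^2\le\frac9{4E}\sum_{n,e}\|M^n\odot z^{n,e}\|^2 .\tag{8}$$

**Step 2: Move the gradients to the global model.** Off the mask, $\theta^{n,e}-\theta$ is the pruning error bounded in Assumption 2. On the mask, it equals $-\eta\sum_{k<e}a^{n,k}\odot g^{n,k}$. By Cauchy–Schwarz,

$$\mathbb E\sum_n\|\theta^{n,e}-\theta\|^2\le R_t+\tfrac94\gamma^2V.\tag{9}$$

The vector $r=\mathcal A[\nabla F^n(\theta^{n,e})-\nabla F^n(\theta)]$ is supported on $\mathcal I$. By (8), Assumption 1 and (9),

$$\mathbb E\|r\|^2\le\tfrac94L^2\big(R_t+\tfrac94\gamma^2V\big).\tag{10}$$

**Step 3: Descend.** The vectors $u$, $w^n$ and $a^{n,e}$ are known before $g^{n,e}$ is drawn, so we may replace $g^{n,e}$ by its conditional mean:

$$\mathbb E\langle u,\mathcal A[g^{n,e}]\rangle=\mathbb E\langle u,\mathcal A[u]+b+r\rangle\ge\tfrac12U_t-H_t-\tfrac12\mathbb E\|r\|^2 .\tag{11}$$

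The inequality uses (8) and $|\langle u,r\rangle|\le\frac12\|u\|_{\mathcal I}^2+\frac12\|r\|^2$. By (7) and (8),
$$f_{t+1}\le f_t-\gamma\,\mathbb E\langle u,\mathcal A[g^{n,e}]\rangle+\tfrac98L\gamma^2V .$$
Inserting (11) and (10) gives

$$U_t\le\frac{2(f_t-f_{t+1})}\gamma+Q_t+\frac94\Big(L\gamma+\frac94L^2\gamma^2\Big)V.\tag{12}$$

Use $V\le NG^2$ and average over $t$. The first term telescopes and $f_{t_0}-f_T\le\Delta$, which proves (5). Under Assumption 4 we have $H_t=0$, and substituting $\gamma=c/\sqrt{\tilde T}$ gives (6). ∎

### Proof of Proposition 1

The derivation of (12) did not use $V\le NG^2$. Since $\|M^n\odot\nabla F(\theta^{n,e})\|\le\|u\|_{\mathcal I}+L\|\theta^{n,e}-\theta\|$, the new moment condition and (9) give
$$V\le NG^2+2B^2\big(NU_t+L^2R_t+\tfrac94L^2\gamma^2V\big).$$
The cap on $\gamma$ makes the coefficient of $V$ on the right at most $1/2$. Thus $V\le2NG^2+4B^2(NU_t+L^2R_t)$.

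The cap also bounds the last term of (12) by
$$3L\gamma V\le6NG^2L\gamma+\tfrac12U_t+\tfrac12L^2R_t .$$
Move $\frac12U_t$ to the left, multiply by two and average over $t$. ∎

### Proof of Proposition 2

Let $u_{\mathcal I}$ be $u$ with the coordinates outside $\mathcal I$ set to zero. By (iii), $\mathcal A[\nabla F^n(\theta^{n,e})]=u_{\mathcal I}+r'$, where
$$r'=\frac1E\sum_{n,e}w^n\odot\big(\varphi^n(\theta^{n,e})-M^n\odot\nabla F^n(\theta)\big)$$
is supported on $\mathcal I$. Hence the left side of (11) is at least $\frac12U_t-\frac12\mathbb E\|r'\|^2$.

We have $\varphi^n(\theta)=\varphi^n(\theta^{n,0})$. Jensen's inequality, (i), (ii) and the on-mask part of (9) therefore give
$$\mathbb E\|r'\|^2\le2R_t+\tfrac92L^2\gamma^2V .$$
As $\frac92\le\frac{81}{16}$, inequality (12) holds with $2R_t$ in place of $Q_t$. The rest of both proofs is unchanged. ∎

### Proof of Proposition 3

Estimate (4) is equivalent to $\bar U\le\mathcal O(1/\sqrt{\tilde T}+\bar R)$, so sufficiency follows from (5).

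For necessity, the other side of (7) gives
$$f_{t+1}\ge f_t-\gamma\,\mathbb E\langle u,\mathcal A[g^{n,e}]\rangle-\tfrac98L\gamma^2V .$$
By (2), $\langle u,\mathcal A[u]\rangle\le\frac32\|u\|_{\mathcal I}^2$. The equality in (11) thus yields $\mathbb E\langle u,\mathcal A[g^{n,e}]\rangle\le2U_t-H_t+\frac12\mathbb E\|r\|^2$. Combining these bounds with (10) and averaging,

$$\bar H\le2\bar U+\frac{f_T-f_{t_0}}{\gamma\tilde T}+\frac98NG^2\Big(L\gamma+\frac94L^2\gamma^2\Big)+\frac98L^2\bar R .$$

If (4) holds, the right side is at most $\mathcal O(1/\sqrt{\tilde T}+\bar R)$. ∎
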